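\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{criterion}[theorem]{Criterion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\tr}{tr}
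\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}

\title{Approximate Null-Controllability of Large Populations of\\ Fast Markov Switch Systems by a Common Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ copies of a linear switch system with continuous trajectories, governed by a finite irreducible Markov chain. The copies switch independently, at a rate of order $\lambda$, and all receive the same adapted control. When $N,\lambda\to\infty$ and $\lambda/N$ has a finite limit, we prove that the optimal worst-case mean-square error at time $T$ converges. The limit is given by a Riccati-type equation in the dimension of one copy. For $N\ge2$ the error can tend to zero only if $N=o(\lambda)$, and an algebraic invariance condition characterizes the systems for which this suffices. For two modes we compute the growth rate of the limit equation in closed form. In particular, take a controllable, unstable system whose single input is turned on and off at large rates $k_a,k_d$ of fixed ratio. The largest number of copies that one control can stabilize in mean square is asymptotic to $(k_a+k_d)/h$, where $h$ is the sum of the unstable eigenvalues.
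\end{abstract}

\section{Introduction}

This paper deals with controlled piecewise deterministic Markov processes of switch type. Such a process consists of a mode $\gamma$, which is an uncontrolled Markov chain, and a state $X$, which solves a linear equation with coefficients selected by the mode. Goreac and Martinez \cite{GM} asked for algebraic conditions under which $X_T$ can be brought close to zero in mean square. We study this question for a whole population of such processes, driven by a single control.

The motivation is the gene expression model of \cite{CGT}, which is the first application in \cite{GM}. A gene turns on and off at rates $k_a$ and $k_d$, and an external factor $u$, such as temperature or a catalyst, modifies the production of proteins while the gene is on. A factor of this kind acts on every cell of a culture at once. Identical deterministic cells could not be controlled in this way, since the difference between two of them does not depend on $u$. Random switching breaks the symmetry, because the cells respond to the input at different times. However, the controller does not know these times in advance, and a correction intended for one cell disturbs all the others. How many cells can one input control?

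The algebraic theory of stochastic controllability has so far concerned one system of fixed dimension. Necessary conditions and a sufficient one for switch systems are given in \cite{GM}. For a bounded number of jumps, an iterative criterion is obtained in \cite{GGR}, and exact null-controllability is examined in \cite{G}. For Brownian systems with constant coefficients, L\"u and Wang \cite{LW} have recently given a complete classification. Criteria of this type cannot answer our question. A population of two or more cells is never approximately null-controllable from all initial modes (Lemma \ref{basic}), so one has to determine the size of the optimal error.

Common inputs occur in several other theories. Ensemble control relies on differences between the parameters of the members; see \cite{LK}, and \cite{YLDSC} for ensembles with a common, controlled switching signal. For identical finite-state agents, it is decidable whether populations of every size can be steered to a target almost surely \cite{CFO}. The closest idea is van der Meer's stochastic cooling of particle beams \cite{vdM}. There a common feedback corrects each particle coherently and heats the others incoherently, and optimizing its gain gives a cooling rate proportional to $1/N$. Our controls use this mechanism. To our knowledge, the optimum over all adapted controls has not been determined for populations of switch systems.

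We determine it asymptotically for every switch system with a finite irreducible chain and no jumps in $X$. The controller observes all cells, and its amplitude is unrestricted. Let $N$ be the number of cells and $\lambda$ the speed of switching. Our main result, Theorem \ref{main}, states that if $N,\lambda\to\infty$ and $\lambda/N\to c<\infty$, then the optimal worst-case error at time $T$ tends to the norm of $P_T$, where
\[
\dot P=\bar A^*P+P\bar A-c\,\cR(P),\qquad P_0=I .
\]
Here $\bar A$ is the averaged drift, and $\cR$ is computed from a deterministic linear-quadratic problem that does not involve $N$ or $\lambda$. No controllability or nondegeneracy assumption is needed.

This leads to an invariance criterion for controlling all populations of size $o(\lambda)$. For two modes and a mode-independent drift, it also leads to an explicit stabilization threshold. For instance, let $\dot X=AX+\gamma bu$ with $\gamma\in\{0,1\}$, a scalar input, $(A,b)$ controllable and at least one eigenvalue of $A$ in the open right half-plane. As $k_a,k_d\to\infty$ with fixed ratio, the largest population that can be stabilized in mean square satisfies
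\begin{equation}\label{law}
N_{\max}\sim\frac{k_a+k_d}{\sum_{l}(\operatorname{Re}\alpha_l)^+},
\end{equation}
where the $\alpha_l$ are the eigenvalues of $A$, with multiplicity. The denominator is familiar from stabilization over communication channels \cite{BMF}, and our multi-input formula resembles the majorization condition of \cite{CWQ}. Our model contains no channel and no power constraint. The limitation comes from adaptedness alone: a controller who knew the future switching times could handle exponentially many cells (Example \ref{gene}).

Section \ref{s2} introduces the model and the limit equation. In Section \ref{s3} we prove a lower bound valid for all controls and construct controls that attain it. Section \ref{s4} contains the invariance criterion (Criterion \ref{crit}), the growth rates (Theorem \ref{rate}), the stabilization threshold (Corollary \ref{capacity}) and examples. It ends with synchronously dividing populations, a simple case of the branching mechanisms proposed for future study in \cite{GM}. Open questions are collected in Section \ref{s5}.

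\section{A Population of Markov Switch Systems}\label{s2}

\subsection{The Model}

Let $E$ be a finite set with at least two elements. Let $Q=(q_{ij})$ be the generator of an irreducible Markov chain on $E$, with invariant law $\pi$. We are given matrices $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times d}$ for $i\in E$. A bar denotes the average with respect to $\pi$, so that $\bar A=\sum_i\pi_iA_i$. Let $\gamma^1,\dots,\gamma^N$ be independent chains with generator $\lambda Q$. The cells obey
\begin{equation}\label{sys}
dX^k_t=\big[A_{\gamma^k_t}X^k_t+B_{\gamma^k_t}u_t\big]dt,\qquad X_0^k=x^k,\quad\gamma_0^k=g^k,\qquad 1\le k\le N .
\end{equation}
A control $u$ is admissible if it is progressively measurable for the filtration generated by all $N$ chains and $\EE\int_0^T|u_t|^2dt<\infty$ for every $T$.

For a symmetric matrix $P\ge0$ we write $|y|_P^2=\langle Py,y\rangle$, and $|P|$ is the operator norm. For $x\in(\R^n)^N$ we set
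\[
\|x\|_P^2=\frac1N\sum_k|x^k|_P^2,\qquad\|x\|=\|x\|_I,\qquad\langle x\rangle=\frac1N\sum_kx^k .
\]

\begin{definition}
The optimal error from $(x,g)$ and the worst-case optimal error are
\[
J_T(x,g)=\inf_u\EE\|X_T\|^2,\qquad \cE_T(N,\lambda)=\max_{g\in E^N}\ \sup_{\|x\|=1}J_T(x,g).
\]
\end{definition}

Approximate null-controllability of \eqref{sys}, in the sense of \cite{GM}, means that $\cE_T(N,\lambda)=0$.

\begin{lemma}\label{basic}
\emph{(i)} $\cE_T(N,\lambda)$ is nondecreasing in $N$.

\emph{(ii)} $\cE_{T+T'}(N,\lambda)\le\cE_T(N,\lambda)\,\cE_{T'}(N,\lambda)$.

\emph{(iii)} If $N\ge2$, then $\cE_T(N,\lambda)\ge e^{-C(1+\lambda)T}$, where $C$ depends only on $Q$ and the $A_i$.
\end{lemma}

\begin{proof}
(i) Add a cell that starts at $0$, and average a control of the larger population over the law of the new chain. The result is admissible for the original population. The states it produces are the conditional expectations of the former states, given the original chains. Apply Jensen's inequality.

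(ii) $J_T(x,g)$ is the squared $L^2$ distance from the uncontrolled terminal state, which is linear in $x$, to the subspace reachable from $0$. By approximating the orthogonal projection on a basis of initial states, we obtain nearly optimal controls that are linear in $x$. Concatenate two of them and use the Markov property.

(iii) Start two cells in the same mode $i$ at opposite points, and the others at $0$. With probability $e^{-2\lambda|q_{ii}|T}$ neither of the two switches. On this event $X_T^1-X_T^2=e^{A_iT}(x^1-x^2)$ for every control.
\end{proof}

By (ii), the optimal growth rate
\[
\omega(N,\lambda)=\lim_{T\to\infty}\frac1T\log\cE_T(N,\lambda)=\inf_{T>0}\frac1T\log\cE_T(N,\lambda)
\]
exists in $[-\infty,\infty)$. We call the population \emph{stabilizable} if $\omega(N,\lambda)<0$. The proof of (ii) shows that this holds exactly when every initial condition admits a control with $\EE\|X_t\|^2\to0$.

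\subsection{The Saturated Input Space}

Let $\cX$ be the space of functions $f:E\to\R^n$, with scalar product $\langle f,f'\rangle=\sum_i\pi_i\langle f_i,f'_i\rangle$. We identify vectors of $\R^n$ with constant functions. Set
\[
f^\circ=f-\bar f,\qquad\cH=\{f\in\cX:\bar f=0\},\qquad(\cA f)_i=A_if_i,\qquad|f|_P^2=\sum_i\pi_i|f_i|_P^2 .
\]
The input in \eqref{sys} has the form $b_t(\gamma^k_t)$, where $b_t$ takes its values in $\cB_0=\{(B_iu)_{i\in E}:u\in\R^d\}$.

\begin{definition}
The saturated input space $\cB$ is the smallest subspace of $\cX$ that contains $\cB_0$ and contains $\cA s$ whenever it contains a constant function $s$. We set $\cV=\{b^\circ:b\in\cB\}\subset\cH$.
\end{definition}

The space $\cB$ is obtained from $\cB_0$ by adding at most $n|E|$ vectors $\cA s$, one at a time. If $A_i$ does not depend on $i$, only constants are added, and $\cV=\{((B_i-\bar B)u)_{i\in E}:u\in\R^d\}$. The next lemma uses the classical Goh transformation.

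\begin{lemma}\label{goh}
The function $J_T$ does not change if the inputs are allowed to take values in $\cB$.
\end{lemma}

\begin{proof}
It suffices to add one direction $\cA s$, where the constant $s$ is already an available input. Let $\alpha$ be an adapted scalar process with bounded derivative and $\alpha_0=\alpha_T=0$. If $X^k$ is the response to the input $\dot\alpha s$, then $X^k-\alpha s$ is the response to $\alpha\cA s$, and the two agree at time $T$. Such processes $\alpha$ are dense among the square integrable progressive ones. Hence the closure of the reachable set does not change.
\end{proof}

\subsection{The Limit Riccati Equation}

The adjoint of $Q$ in $\cX$ and the Dirichlet form with weight $P\ge0$ are
\[
(Q^*z)_j=\sum_{i\ne j}\frac{\pi_iq_{ij}}{\pi_j}(z_i-z_j),\qquad
\cD_P(z)=\sum_{i\ne j}\pi_iq_{ij}|z_i-z_j|_P^2=-2\langle Pz,Q^*z\rangle .
\]
The space $\cH$ is invariant under $Q$ and $Q^*$. By irreducibility, there is $\beta>0$ such that $\langle z,Q^*z\rangle\le-\beta|z|^2$ on $\cH$. For $z\in\cH$ define
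\begin{equation}\label{Pi}
\Pi_P(z)=\inf\Big\{\int_0^\infty\cD_P(z(s))\,ds:\ \dot z=Q^*z+v,\ z(0)=z,\ v\in L^2(\R_+;\cV)\Big\}.
\end{equation}
The difference $|z|_P^2-\Pi_P(z)$ is an available storage in the sense of Willems \cite{W}. We use the same symbol for a quadratic form and for its symmetric bilinear form.

\begin{lemma}\label{form}
For $P\ge0$, $\Pi_P$ is a quadratic form on $\cH$. For $z\in\cH$ and $v\in\cV$,
\begin{equation}\label{diss}
0\le\Pi_P(z)\le|z|_P^2,\qquad\Pi_P(z+v)=\Pi_P(z),\qquad\cD_P(z)+2\Pi_P(z,Q^*z)\ge0 .
\end{equation}
The map $P\mapsto\Pi_P(z)$ is an infimum of linear functions. It is therefore concave, positively homogeneous and upper semicontinuous on $\{P\ge0\}$, and locally Lipschitz on $\{P>0\}$.
\end{lemma}

\begin{proof}
The infimum is the squared distance, in a Hilbert space, from a linear function of $z$ to a subspace. It is thus a nonnegative quadratic form. The zero control has cost $|z|_P^2$. If the initial point is $v\in\cV$, the control $-v/\tau$ on $[0,\tau]$, followed by zero, has cost $O(\tau)$. Hence $\cV$ lies in the kernel of $\Pi_P$. For the last inequality, differentiate
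\[
\Pi_P(z)\le\int_0^\tau\cD_P(e^{sQ^*}z)\,ds+\Pi_P(e^{\tau Q^*}z)
\]
at $\tau=0$. Finally, the cost of each fixed control is linear in $P$.
\end{proof}

For $i\ne j$, let $\eta_{ij}=\pi_j^{-1}\mathbf 1_j-\pi_i^{-1}\mathbf 1_i$. This is a centered scalar function on $E$, so $\eta_{ij}y\in\cH$ for $y\in\R^n$. Define symmetric matrices $\cR_i(P)$ and $\cR(P)$ by
\begin{equation}\label{R}
\langle\cR_i(P)y,y\rangle=\sum_{j\ne i}q_{ij}\big(|\eta_{ij}y|_P^2-\Pi_P(\eta_{ij}y)\big),\qquad\cR(P)=\sum_i\pi_i\cR_i(P).
\end{equation}
Since $|\eta_{ij}y|_P^2=(\pi_i^{-1}+\pi_j^{-1})|y|_P^2$, we have
\begin{equation}\label{Rbound}
0\le\cR(P)\le\kappa_0P,\qquad\kappa_0=-2\tr Q .
\end{equation}
For $c\ge0$, the limit equation is
\begin{equation}\label{ric}
\dot P_t=\cF(P_t):=\bar A^*P_t+P_t\bar A-c\,\cR(P_t),\qquad P_0=I .
\end{equation}
By Lemma \ref{form} and \eqref{Rbound}, it has a unique global positive definite solution, and
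\begin{equation}\label{Pbound}
e^{-c\kappa_0t}e^{\bar A^*t}e^{\bar At}\le P_t\le e^{\bar A^*t}e^{\bar At}.
\end{equation}

The following picture explains \eqref{R}. Between jumps, the control moves only the barycenters of the groups of cells that share a mode. When a cell at position $y$ relative to its group switches from $i$ to $j$, it displaces the barycenters by about $\eta_{ij}y/N$. This transfers the energy $|\eta_{ij}y|_P^2/N^2$ from the dispersion within the groups to the barycenters. Later switches return it, and the best control reduces the returned amount to $\Pi_P(\eta_{ij}y)/N^2$. About $\lambda N\pi_iq_{ij}$ such switches occur per unit of time.

\section{The Optimal Error in Large Populations}\label{s3}

Throughout this section we work along a sequence such that
\begin{equation}\label{regime}
N\to\infty,\qquad\lambda\to\infty,\qquad\lambda/N\to c\in[0,\infty).
\end{equation}
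The constants $C$ and the symbols $O(\cdot)$ and $o(1)$ are uniform in $t\in[0,T]$, the state, the configuration of modes and the input.

For a function $f$ of time, state and configuration, let $\dot f$ be its derivative along the trajectory between jumps. Set
\[
\cJ_{ij}f=\lambda\sum_{k:\,g^k=i}\Delta_{k,j}f,\qquad\cL f=\dot f+\sum_{i\ne j}q_{ij}\cJ_{ij}f,
\]
where $\Delta_{k,j}f$ is the increment of $f$ when cell $k$ switches to mode $j$. Our functions are Lipschitz in time and at most quadratic in the state. Dynkin's formula $\EE f_t-\EE f_s=\EE\int_s^t\cL f$ therefore holds for every admissible control. Inequalities for $\cL f$ are meant for almost every $t$.

Let $N_i$ be the number of cells in mode $i$, let $p_i=N_i/N$, and let $\varrho=\sum_i(p_i-\pi_i)^2/\pi_i$.

\begin{lemma}\label{occ}
For every integer $r\ge2$ we have $\cL\varrho^r\le\lambda(-\beta r\varrho^r+C_rN^{-r})$.
\end{lemma}

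\begin{proof}
The centered function $f=p/\pi-1$ satisfies $\varrho=|f|^2$ and $\cL f=\lambda Q^*f$. Its jumps have size $O(1/N)$ and total rate $O(\lambda N)$. Taylor's formula gives
\[
\cL\varrho^r\le\lambda\big(-2\beta r\varrho^r+C_rN^{-1}(\varrho+N^{-2})^{r-1}\big),
\]
and we conclude by Young's inequality.
\end{proof}

Both bounds use a corrector, as in the perturbed test function method \cite{K}. For $P>0$ let $\cF_i(P)=A_i^*P+PA_i-c\cR_i(P)$, whose average is $\cF(P)$. Let $(\chi_i)$ be the centered solution of
\begin{equation}\label{corr}
\cF_i(P)+\sum_{j\ne i}q_{ij}(\chi_j-\chi_i)=\cF(P),\qquad\text{and set}\qquad P^i=P+\lambda^{-1}\chi_i .
\end{equation}
The symmetric matrices $\chi_i$ are locally Lipschitz functions of $P$.

\subsection{A Lower Bound for All Controls}

Put $F=N^{1/2}\varrho^2$. Lemma \ref{occ} gives
\begin{equation}\label{F}
\cL F\le-2\beta\lambda F+o(1).
\end{equation}
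On $\{F<1\}$ we have $p_i=\pi_i+O(N^{-1/8})$, and the jumps of $F$ are $o(1)$. For large $N$, all modes are occupied on this set and after one jump from it. Let $m_i$ be the barycenter of the cells in mode $i$, and let $e^k=x^k-m_{g^k}$.

\begin{proposition}\label{lower}
Let $P(t)>0$ be a $C^1$ function on $[0,T]$ with $\dot P+\cF(P)\ge0$. There is a constant $C$ with the following property. For every small $\delta>0$ and all large $N$, there is a function $\cW(t,x,g)$, quadratic in $x$, such that
\[
(1-\delta)(1-F)^+\|e\|_{P(t)}^2\le\cW\le(1+\delta)\|x\|_{P(t)}^2,\qquad\cL\cW\ge-C\delta\,\cW
\]
for every value of the input. If $A_i$ does not depend on $i$ and $P$ is constant, then $\cW$ can be chosen independent of $t$, so that these inequalities hold for all $t\ge0$.
\end{proposition}

\begin{proof}
The constants in this proof do not depend on $\delta$, although the terms $o(1)$ may. In Steps 1--3 we compute at a configuration with $F<1$.

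\underline{Step 1. The barycenters.} Let $S\subset\R^n$ be the space of constants that belong to $\cB$. Choose a linear map $\ell:\cX\to\R^n$ that vanishes on $\cB$ and is the identity on the constants in $S^\perp$. Set
\[
z=m^\circ,\qquad a=\lambda^{-1}\ell(m),\qquad\Xi=\|e\|^2+\lambda|z|^2+\lambda|a|^2 .
\]
Then $m=\lambda a+s+O(|z|)$ for some $s\in S$. Between jumps, $\dot m\in\cA m+\cB$. Since $\cA S\subset\cB$, it follows that
\begin{equation}\label{flow}
\dot z\in\lambda(\cA a)^\circ+O(|z|)+\cV,\qquad\dot a=O(|a|+|z|).
\end{equation}
If $A_i$ does not depend on $i$, we instead set $a=0$ throughout, and \eqref{flow} remains true.

When cell $k$ switches from $i$ to $j$,
\[
\Delta m_i=-\frac{e^k}{N_i-1},\qquad\Delta m_j=\frac{e^k+z_i-z_j}{N_j+1}.
\]
Consequently
\begin{equation}\label{jump}
\Delta z=\frac1N\big(\eta_{ij}e^k+o(1)|e^k|+O(|z|)\big),\qquad\Delta a=O\Big(\frac{|e^k|+|z|}{\lambda N}\Big).
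\end{equation}
The $e^k$ sum to zero within each mode. Hence $\cJ_{ij}m=\lambda\frac{N_i}{N_j+1}\mathbf 1_j(z_i-z_j)$, and
\begin{equation}\label{drift}
\cJ_{ij}z=O(\lambda|z|),\qquad\cJ_{ij}a=O(|z|),\qquad\sum_{i\ne j}q_{ij}\cJ_{ij}z=\lambda Q^*z+o(1)\lambda|z| .
\end{equation}

\underline{Step 2. The dispersion within the modes.} With $P^i$ as in \eqref{corr}, set
\[
\Sigma_i=\frac1N\sum_{k:\,g^k=i}e^k(e^k)^*,\qquad W_0=\sum_i\tr(P^i\Sigma_i)=(1+o(1))\|e\|_P^2 .
\]
Between jumps, $\dot\Sigma_i=A_i\Sigma_i+\Sigma_iA_i^*$, whatever the input. When cell $k$ switches from $i$ to $j$, the matrix $N\Sigma_i$ loses $\frac{N_i}{N_i-1}e^k(e^k)^*$, and $N\Sigma_j$ gains $\frac{N_j}{N_j+1}ff^*$, where $f=e^k+z_i-z_j$. Summing over $k$, we get
\begin{align}
\cJ_{ij}W_0&=\frac{\lambda N_j}{N_j+1}\big[\tr(P^j\Sigma_i)+p_i|z_i-z_j|_{P^j}^2\big]-\frac{\lambda N_i}{N_i-1}\tr(P^i\Sigma_i)\notag\\
&=(1+o(1))\lambda\pi_i|z_i-z_j|_P^2+\tr\big([\chi_j-\chi_i-c(\pi_i^{-1}+\pi_j^{-1})P]\Sigma_i\big)+o(1)\|e\|^2 .\label{JW0}
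\end{align}
In particular, for some $c_0>0$,
\begin{equation}\label{W0}
\dot W_0\ge-CW_0,\qquad\cJ_{ij}W_0\ge-CW_0,\qquad\cL W_0\ge c_0\lambda|z|^2-CW_0 .
\end{equation}

\underline{Step 3. The energy of the barycenters.} The controller may make the mean of the population so large that the term $\lambda(\cA a)^\circ$ in \eqref{flow} is not negligible. We modify $\Pi_P$ to account for it.

For $a\in\R^n$, let $Za$ minimize $\cD_P$ over the affine set $\{z\in\cH:Q^*z+(\cA a)^\circ\in\cV\}$. This set is nonempty because $Q^*$ is invertible on $\cH$. Define $Ya\in\cH$ by
\[
\langle Ya,Q^*f\rangle=-\cD_P(Za,f)\qquad\text{for all }f\in\cH .
\]
The maps $Z$ and $Y$ are linear and depend smoothly on $P$. The optimality of $Za$ gives $Ya\perp\cV$. The quadratic form
\[
\Psi(z,a)=\Pi_P(z-Za)+2\langle Ya,z\rangle
\]
is therefore invariant under translation of $z$ by $\cV$. With $f=z-Za$ we have $Q^*z+(\cA a)^\circ\in Q^*f+\cV$. Using \eqref{diss}, we obtain
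\begin{equation}\label{key}
\cD_P(z)+\partial_z\Psi(z,a)\big[Q^*z+(\cA a)^\circ\big]=\cD_P(Za)+\cD_P(f)+2\Pi_P(f,Q^*f)\ge0 .
\end{equation}

The increment of $\Psi$ at a jump is its differential applied to $(\Delta z,\Delta a)$, plus $\Psi(\Delta z,\Delta a)$. We evaluate the first part by \eqref{drift}, the second by \eqref{jump}, and $\dot\Psi$ by \eqref{flow}. Since $(|z|+|a|)(|z|+|a|+\|e\|)=o(1)\Xi$, this gives
\[
\cL\Psi=\lambda\,\partial_z\Psi\big[Q^*z+(\cA a)^\circ\big]+\frac cN\sum_k\sum_{j\ne g^k}q_{g^kj}\Pi_P(\eta_{g^kj}e^k)+o(1)\Xi .
\]
We add $\cL W_0$ and use \eqref{JW0}, \eqref{R}, \eqref{corr} and \eqref{key}:
\begin{equation}\label{cancel}
\cL(W_0+\Psi)\ge\sum_i\tr\big([\dot P+\cF(P)]\Sigma_i\big)-o(1)\Xi\ge-o(1)\Xi .
\end{equation}

Let $\check z$ be the component of $z$ orthogonal to $\cV$. By convexity, \eqref{flow} and \eqref{drift},
\[
\cL|\check z|^2\ge-C\lambda|z|(|z|+|a|),\qquad\cL|a|^2\ge-C|a|(|z|+|a|).
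\]
We may therefore fix $\mu>0$, independent of $\delta$, such that
\[
\cL\big(|\check z|^2+\lambda e^{\mu t}|a|^2\big)\ge\lambda|a|^2-C\lambda|z|^2 .
\]
Set
\[
W_1=\Psi+\delta^2\big(|\check z|^2+\lambda e^{\mu t}|a|^2\big),\qquad W=W_0+W_1 .
\]
Since $\Psi\ge-C|a||\check z|$, we have $W_1\ge\frac12\delta^2\lambda|a|^2$ for large $N$, at every configuration in which all modes are occupied. By \eqref{cancel} and the formulas of Steps 1 and 2,
\begin{equation}\label{W}
\cL W\ge\delta^2\lambda|a|^2-C\delta^2\lambda|z|^2-o(1)\Xi,\qquad W+|\cJ_{ij}W|\le C\Xi .
\end{equation}

\underline{Step 4. Atypical configurations.} Since the controls are unbounded, rare configurations cannot simply be discarded. We use two different cutoffs and define
\[
\cW=(1-F)^+W_0+(1-\delta-F)^+W_1\ge0,
\]
with $\cW=0$ on $\{F\ge1\}$. On that set, $\cL\cW\ge0$.

Suppose that $1-\delta\le F<1$. The second term of $\cW$ vanishes at the present configuration and is nonnegative at the others, so it contributes a nonnegative amount to $\cL\cW$. Let $\psi=(1-F)^+$, and let $\psi_{ij}\in[0,1]$ be its value after a switch from $i$ to $j$. Then $\cL\psi\ge-\cL F$. By \eqref{F} and \eqref{W0},
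\[
\cL(\psi W_0)=\psi\dot W_0+W_0\cL\psi+\sum_{i\ne j}q_{ij}\psi_{ij}\cJ_{ij}W_0\ge(2\beta\lambda F-C)W_0\ge0 .
\]

Suppose now that $\theta:=1-\delta-F>0$. We have $\cW\ge(1-\delta-F)W+\delta W_0$ at all neighboring configurations, with equality at the present one. The jump of $F$ depends only on the pair $(i,j)$, and it is $o(1)$. Hence \eqref{F}, \eqref{W0} and \eqref{W} give
\begin{align*}
\cL\cW&\ge\theta\cL W+\delta\cL W_0+2\beta\lambda FW-o(1)\Xi\\
&\ge\delta^2(\theta+\beta\lambda F)\lambda|a|^2+(c_0\delta-C\delta^2)\lambda|z|^2+(2\beta\lambda F-C\delta)W_0-o(1)\Xi .
\end{align*}
Here $\theta+\beta\lambda F\ge1-\delta$, and $c_0\delta-C\delta^2>0$ for small $\delta$. For large $N$ the term $o(1)\Xi$ is therefore absorbed, after increasing $C$. We are left with
\[
\cL\cW\ge(2\beta\lambda F-C\delta)W_0\ge-C\delta(1-F)W_0\ge-C\delta\,\cW .
\]

The lower bound on $\cW$ is immediate. For the upper bound, we have on $\{F<1\}$
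\[
\|x\|_P^2=\|e\|_P^2+(1+o(1))|m|_P^2,\qquad W_1\le(1+C\delta^2+o(1))|m|_P^2,
\]
because $\Pi_P(z)\le|z|_P^2\le|m|_P^2$ and $|a|\le C|m|/\lambda$. Finally, if $a=0$ and $P$ is constant, nothing in the construction depends on $t$.
\end{proof}

\subsection{Asymptotically Optimal Controls}

\begin{proposition}\label{upper}
Under \eqref{regime}, $J_T(x,g)\le\|x\|_{P_T}^2+o(1)\|x\|^2$, uniformly in $x$ and $g$.
\end{proposition}

\begin{proof}
We may assume that $\|x\|=1$ and, by Lemma \ref{goh}, use inputs with values in $\cB$.

\underline{Step 1. Regularization.} For $0<\varepsilon\le1$ and $w=(z,U)\in\cH\times\cV$, let $\Pi_P^\varepsilon(w)$ be the infimum of
\[
\int_0^\infty\big[\cD_P(z(s))+\varepsilon|w(s)|^2+\varepsilon|v(s)|^2\big]ds,\qquad\dot z=Q^*z+v,\quad\dot U=v,\quad w(0)=w,
\]
over $v\in L^2(\R_+;\cV)$. This system is stabilizable and its running cost is positive definite. By the standard regulator theorem \cite[Section 8.4]{S}, $\Pi^\varepsilon_P$ is a positive definite quadratic form. The optimal feedback $v=K_Pw$ depends linearly on this form and satisfies
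\begin{equation}\label{hjb}
2\Pi_P^\varepsilon\big(w,(Q^*z+K_Pw,K_Pw)\big)\le-\cD_P(z)-\varepsilon|w|^2 .
\end{equation}
The form is concave in $P$, hence locally Lipschitz on $\{P>0\}$. The zero control gives
\begin{equation}\label{zero}
\Pi_P^\varepsilon(z,0)\le|z|_P^2+\varepsilon|z|^2/(2\beta).
\end{equation}
Compactly supported controls with zero integral are dense in $L^2(\R_+;\cV)$. Therefore $\Pi_P^\varepsilon(z,0)$ decreases to $\Pi_P(z)$ as $\varepsilon\downarrow0$. By Dini's theorem, the convergence is locally uniform in $P>0$.

Replace $\Pi_P$ by $\Pi^\varepsilon_P(\cdot,0)$ in \eqref{R}, \eqref{ric} and \eqref{corr}, and call $P^\varepsilon_t$ the resulting solution of \eqref{ric}. The modified map $\cR$ lies between $-C\varepsilon I$ and $\kappa_0P$. Thus $P_t^\varepsilon$ stays, for $t\le T$, in a compact subset of $\{P>0\}$ independent of $\varepsilon$. Gronwall's lemma gives $P^\varepsilon_T\to P_T$.

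From now on $\varepsilon$ is fixed, constants may depend on it, and $P=P(t)=P^\varepsilon_{T-t}$.

\underline{Step 2. The feedback.} Choose a linear map $\Lambda:\cV\to\R^n$ such that $v+\Lambda v\in\cB$ for all $v\in\cV$. We use the input $v_t+\Lambda v_t$ and set
\[
U_t=\int_0^tv_s\,ds,\qquad y^k=X^k-\Lambda U,\qquad\text{so that}\qquad\dot y^k=A_{\gamma^k}(y^k+\Lambda U)+v(\gamma^k).
\]
Define $\zeta\in\cH$ by
\[
\langle\zeta,f\rangle=\frac1N\sum_k\langle y^k,f(\gamma^k)\rangle\qquad\text{for all }f\in\cH .
\]
Let $w=(\zeta,U)$ and $\cN=\|y\|^2+|U|^2$, and note that $|w|^2\le C\cN$. We take $v=0$ up to time $t_0=\lambda^{-1/2}$, and then
\begin{equation}\label{feedback}
v_t=\lambda K_{P(t)}w_{t-},\qquad t_0<t\le T .
\end{equation}
For fixed $N$ and $\lambda$ this is a linear feedback with bounded gain, so it is admissible.

When cell $k$ switches from $i$ to $j$, we have $\Delta\zeta=\eta_{ij}y^k/N$. The definition of $\zeta$ also gives
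\[
\sum_{i\ne j}q_{ij}\cJ_{ij}\zeta=\lambda Q^*\zeta,\qquad\dot\zeta=v+O\big(\varrho^{1/2}|v|+\cN^{1/2}\big).
\]
The process $\cN$ does not jump, and
\begin{equation}\label{Ndot}
\dot\cN=2\langle\zeta+U,v\rangle+O(\cN)\le C\cN+C\lambda|w|^2\le C_1\lambda\cN .
\end{equation}

\underline{Step 3. A Lyapunov function.} We work on $[t_0,T]$. Write
\[
\Upsilon=\lambda\varrho^{1/2}|w|^2+|w|\cN^{1/2},\qquad W_0=\frac1N\sum_k|y^k|^2_{P^{\gamma^k}} .
\]
Step 2 and \eqref{hjb} yield
\begin{align*}
\cL\Pi_P^\varepsilon(w)&\le-\lambda\cD_P(\zeta)-\varepsilon\lambda|w|^2+\frac\lambda{N^2}\sum_k\sum_{j\ne\gamma^k}q_{\gamma^kj}\Pi_P^\varepsilon(\eta_{\gamma^kj}y^k,0)+C\Upsilon,\\
\cL|\zeta|_P^2&=-\lambda\cD_P(\zeta)+2\langle P\zeta,v\rangle+\frac\lambda{N^2}\sum_k\sum_{j\ne\gamma^k}q_{\gamma^kj}|\eta_{\gamma^kj}y^k|_P^2+O(\Upsilon),\\
\cL W_0&=\frac1N\sum_k\big\langle\big[\dot P+A_{\gamma^k}^*P+PA_{\gamma^k}+(Q\chi)_{\gamma^k}\big]y^k,y^k\big\rangle+2\langle P\zeta,v\rangle+O(\Upsilon+\cN/\lambda).
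\end{align*}
Set $W=W_0-|\zeta|_P^2+\Pi_P^\varepsilon(w)$. By the regularized versions of \eqref{ric} and \eqref{corr}, the three sums over $k$ cancel in $\cL W$ up to $o(1)\cN$. Thus
\[
\cL W\le-\varepsilon\lambda|w|^2+C\Upsilon+o(1)\cN .
\]

Fix an integer $r\ge2$ with $\beta r\ge C_1+1$. Lemma \ref{occ} and \eqref{Ndot} give
\[
\cL(\varrho^r\cN)\le-\lambda\varrho^r\cN+o(1)\cN .
\]
By treating separately the cases $C\varrho^{1/2}\le\varepsilon/4$ and $C\varrho^{1/2}>\varepsilon/4$, we find $C_2$ such that
\[
C\Upsilon\le\tfrac12\varepsilon\lambda|w|^2+C_2\lambda\varrho^r\cN+o(1)\cN .
\]
Put $H=(C_2+1)\varrho^r\cN$ and $\Theta=\Pi_P^\varepsilon(w)+H$. For some $c_1>0$ we obtain, at every configuration,
\begin{equation}\label{three}
\cL(W+H)\le o(1)\cN,\qquad\cL\Theta\le-c_1\lambda\Theta+C\cN,\qquad\cL\cN\le C\cN+C\lambda\Theta .
\end{equation}

\underline{Step 4. Conclusion.} At time $t_0$ we have $U=0$ and $\|X_{t_0}-x\|=o(1)$ on every path. Lemma \ref{occ} gives $\EE\varrho_{t_0}^r=o(1)$ for every initial configuration. Using \eqref{zero}, we get
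\[
\EE\Theta_{t_0}\le C,\qquad\EE(W+H)_{t_0}\le\|x\|_{P_T^\varepsilon}^2+C_0\varepsilon+o(1),
\]
with $C_0$ independent of $\varepsilon$. The last two inequalities in \eqref{three} and Gronwall's lemma, applied to $\cN+C'\Theta$ with $C'$ large, show that $\EE\cN_t\le C$ on $[t_0,T]$. The second inequality then gives $\EE|w_T|^2\le C\EE\Theta_T=o(1)$. Since $P(T)=I$, it follows that $\EE\|X_T\|^2=\EE W_T+o(1)$. The first inequality in \eqref{three} now yields
\[
\EE\|X_T\|^2\le\|x\|_{P_T^\varepsilon}^2+C_0\varepsilon+o(1).
\]
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{The Limit Theorem}

\begin{theorem}\label{main}
Let $Q$ be finite and irreducible, let the matrices $A_i,B_i$ be arbitrary, and fix $T>0$. Assume \eqref{regime}, and let $P_t$ solve \eqref{ric}. Then
\[
\cE_T(N,\lambda)\longrightarrow|P_T| .
\]
More precisely, uniformly in $x$,
\begin{equation}\label{sandwich}
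(1-o(1))\|x-\langle x\rangle\|_{P_T}^2\le\sum_{g\in E^N}\pi^{\otimes N}(g)J_T(x,g)\le\max_gJ_T(x,g)\le(1+o(1))\|x\|_{P_T}^2 .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. Proposition \ref{lower}, with $P(t)=P_{T-t}$, gives
\[
(1+\delta)J_T(x,g)\ge e^{-C\delta T}(1-\delta)(1-F)^+\|e\|_{P_T}^2 .
\]
Let $g$ have law $\pi^{\otimes N}$. This law is stationary, so \eqref{F} gives $\EE F=o(1)$. Moreover,
\[
\|e\|_{P_T}^2=\|x-\langle x\rangle\|_{P_T}^2-\sum_ip_i|m_i-\langle x\rangle|_{P_T}^2,\qquad
p_i(m_i-\langle x\rangle)=\frac1N\sum_k(\mathbf 1_{g^k=i}-\pi_i)(x^k-\langle x\rangle).
\]
The last vector has mean square at most $\|x-\langle x\rangle\|^2/N$, and $p_i\ge\pi_i/2$ on $\{F<1\}$. Taking expectations, and letting $N\to\infty$ and then $\delta\to0$, proves the lower bound in \eqref{sandwich}. To obtain the limit of $\cE_T$, take for the $x^k$ multiples of a leading eigenvector of $P_T$ with sum zero.
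\end{proof}

\begin{remark}
(i) The feedback \eqref{feedback} uses only $U$ and the size and barycenter of the group in each mode. The lower bound holds for controllers that observe every cell.

(ii) Each cell may be given its own deterministic target $\xi^k$. By the averaging principle, the uncontrolled cell started at $e^{-\bar AT}\xi^k$ ends within $o(1)|\xi^k|$ of $\xi^k$ in $L^2$. By linearity, the optimal error is therefore that of the null-control problem started at $(x^k-e^{-\bar AT}\xi^k)_k$, up to $o(1)(\|x\|^2+\|\xi\|^2)$.
\end{remark}

\section{Explicit Criteria and Examples}\label{s4}

We shall use the inverse $M_t=P_t^{-1}$, which solves
\begin{equation}\label{inv}
\dot M=-\bar AM-M\bar A^*+c\,M\cR(P)M,\qquad M_0=I .
\end{equation}
Let $V\ne\{0\}$ be an $\bar A^*$-invariant subspace, and let $A_V$ be the restriction of $\bar A^*$ to $V$. For a symmetric matrix $R$, let $R_V$ be the restriction of $\pr_VR$ to $V$, where $\pr_V$ is the orthogonal projection. Then
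\begin{equation}\label{invV}
\dot M_V=-A_V^*M_V-M_VA_V+c\,(M\cR(P)M)_V,\qquad M_V\ge|P|^{-1}I .
\end{equation}

\subsection{An Invariance Criterion}

Let $L\subset\R^n$ be the span of the differences $b_i-b_j$, for $b\in\cB$ and $i,j\in E$. Equivalently, $L$ is spanned by the values of the functions in $\cV$.

\begin{criterion}\label{crit}
Fix $T>0$ and consider sequences $(N,\lambda)$ with $N\ge2$.

\emph{(i)} If $\cE_T(N,\lambda)\to0$, then $\lambda/N\to\infty$.

\emph{(ii)} We have $\cE_T(N,\lambda)\to0$ along every sequence with $\lambda/N\to\infty$ if and only if $L^\perp$ contains no nonzero $\bar A^*$-invariant subspace.
\end{criterion}

\begin{proof}
(i) Lemma \ref{basic}(iii) forces $\lambda\to\infty$. If $\lambda/N$ had a finite limit along a subsequence, Theorem \ref{main} would give the positive limit $|P_T|$ for the error.

(ii) Suppose that the invariance condition holds. For $z\in\cH$, take $v=\pr_\cV(Pz)/|P|$. By \eqref{diss},
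\[
\Pi_P(z)\le|z-v|_P^2\le|z|_P^2-|\pr_\cV(Pz)|^2/|P| .
\]
Let $(v^l)$ be an orthonormal basis of $\cV$. Since $\langle\eta_{ij}Py,v^l\rangle=\langle Py,v^l_j-v^l_i\rangle$, we obtain
\begin{equation}\label{Gamma}
\cR(P)\ge\frac{P\Gamma P}{|P|},\qquad\Gamma=\sum_l\sum_{i\ne j}\pi_iq_{ij}(v_j^l-v_i^l)(v_j^l-v_i^l)^* .
\end{equation}
By irreducibility $\Ker\Gamma=L^\perp$, so the pair $(\bar A,\Gamma)$ is controllable. From \eqref{inv} and \eqref{Pbound},
\[
M_T\ge c\,e^{-2|\bar A|T}\int_0^Te^{-\bar As}\Gamma e^{-\bar A^*s}ds .
\]
Hence $|P_T|\le C/c$, with $C$ independent of $c>0$. If $\lambda/N\to\infty$, then eventually $N\le\lfloor\lambda/c\rfloor$. Lemma \ref{basic}(i) and Theorem \ref{main} give $\limsup\cE_T(N,\lambda)\le C/c$ for every $c>0$.

Conversely, let $V\subset L^\perp$ be a nonzero $\bar A^*$-invariant subspace, and let $y=M\xi$ with $\xi\in V$. A trajectory of \eqref{Pi} from $\eta_{ij}y$ is the sum of the free trajectory, whose values are multiples of $y$, and a function with values in $L$. Since $Py\perp L$, these two parts are orthogonal for $\cD_P$. The zero control is thus optimal, and $\langle\cR(P)y,y\rangle=0$. The last term of the equation in \eqref{invV} vanishes, so $M_V$ does not depend on $c$. Hence $|P_T|\ge\alpha$ for some $\alpha>0$ and all $c$. For each integer $c\ge1$, Theorem \ref{main} provides $N\ge2$ with $\cE_T(N,cN)\ge\alpha/2$. This is a sequence with $\lambda/N\to\infty$ along which the error does not vanish.
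\end{proof}

\subsection{Growth Rates and Bimodal Systems}

By Lemma \ref{basic}(ii) and Theorem \ref{main}, the function $|P_t|$ is submultiplicative. The limit
\[
\omega_\infty(c)=\lim_{t\to\infty}\frac1t\log|P_t|=\inf_{t>0}\frac1t\log|P_t|
\]
therefore exists, and it is finite by \eqref{Pbound}.

We say that the input is \emph{modulated} if $\cV=\{\phi\,y:y\in\im G\}$ for some nonzero centered function $\phi:E\to\R$ and some matrix $G$. Every system with two modes has this property, with $\im G=L$. It also holds for any $E$ when $A_i=A$ and $B_i=\bar B+\phi_iG$. In the modulated case, let $\kappa$ be the number $\cR(1)$ associated with $n=1$ and $\cV=\R\phi$. It depends only on $Q$ and $\phi$, and it is positive by \eqref{Gamma}. For $E=\{0,1\}$, this scalar problem has $\cV=\cH$ and hence $\Pi_1=0$. In that case
\begin{equation}\label{kappa}
\kappa=\kappa_0=2(q_{01}+q_{10}).
\end{equation}

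\begin{theorem}\label{rate}
\emph{(i)} If the input is modulated, and in particular for every bimodal system,
\begin{equation}\label{cut}
\omega_\infty(c)=\max_V\frac{2\tr A_V-c\,\kappa\dim(G^*V)}{\dim V},
\end{equation}
where $V$ ranges over the nonzero $\bar A^*$-invariant subspaces of $\R^n$.

\emph{(ii)} For every system, \eqref{regime} implies $\limsup\omega(N,\lambda)\le\omega_\infty(c)$. If $A_i$ does not depend on $i$, then $\omega(N,\lambda)\to\omega_\infty(c)$.
\end{theorem}

\begin{proof}
Write $\omega=\omega_\infty(c)$.

\underline{Step 1.} We claim that there is a nonzero $P\ge0$ such that
\begin{equation}\label{eig}
\bar A^*P+P\bar A-\omega P\ge c\,\cR(P).
\end{equation}
We use the resolvent argument of Perron--Frobenius theory. For $s>\omega$ let $\widehat P_s=\int_0^\infty e^{-st}P_t\,dt$. For each $y$, the function $P\mapsto\langle\cF(P)y,y\rangle$ is an infimum of linear functions. Therefore
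\[
\cF(\widehat P_s)\ge\int_0^\infty e^{-st}\cF(P_t)\,dt=s\widehat P_s-I .
\]
Since $|P_t|\ge e^{\omega t}$, we have $\tr\widehat P_s\to\infty$ as $s\downarrow\omega$. By homogeneity and upper semicontinuity, any limit point $P$ of $\widehat P_s/\tr\widehat P_s$ satisfies \eqref{eig}.

The left side of \eqref{eig} is positive semidefinite, and its quadratic form vanishes on $\Ker P$. It therefore annihilates $\Ker P$, which gives $P\bar A\Ker P=\{0\}$. Thus $\Ker P$ is $\bar A$-invariant and $\im P$ is $\bar A^*$-invariant.

\underline{Step 2.} Suppose that the input is modulated. We may assume that $G$ is injective, allowing it to have no columns. Multiply the trajectories in \eqref{Pi} by $P^{1/2}$, and choose an orthonormal basis adapted to $\im(P^{1/2}G)$. The problem splits into $n$ scalar problems. Their control space is $\R\phi$ in the directions of $\im(P^{1/2}G)$, and $\{0\}$ in the others. Hence, for every $P\ge0$,
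\begin{equation}\label{Rmod}
\cR(P)=\kappa\,P^{1/2}\pr_{\im(P^{1/2}G)}P^{1/2}.
\end{equation}
Take $P$ from Step 1 and $V=\im P$. Multiplying \eqref{eig} by the pseudoinverse of $P$ and taking traces, we get
\[
2\tr A_V-\omega\dim V\ge c\kappa\operatorname{rank}(P^{1/2}G)=c\kappa\dim(G^*V).
\]
This proves the inequality $\le$ in \eqref{cut}.

Now let $V$ be any nonzero $\bar A^*$-invariant subspace. Along the solution of \eqref{ric}, formula \eqref{Rmod} gives
\[
0\le M\cR(P)M=\kappa\,G(G^*PG)^{-1}G^*\le\kappa M .
\]
The matrix $(M\cR(P)M)_V$ thus lies between $0$ and $\kappa M_V$, and its rank is $\dim(G^*V)$. By \eqref{invV},
\[
\frac d{dt}\log\det M_V\le-2\tr A_V+c\kappa\dim(G^*V).
\]
Since $\det M_V\ge|P_t|^{-\dim V}$, the inequality $\ge$ in \eqref{cut} follows.

\underline{Step 3.} For every $T$ we have $\omega(N,\lambda)\le T^{-1}\log\cE_T(N,\lambda)$, and the right side tends to $T^{-1}\log|P_T|$. This proves the first assertion of (ii).

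Suppose that $A_i=A$ for all $i$. Replacing $A$ by $A-\omega I/2$ multiplies both $\cE_T$ and $P_T$ by $e^{-\omega T}$, so we may assume that $\omega=0$. Take $P$ from Step 1 and $V=\im P$. Since $\Ker P$ is $A$-invariant, the projections $\pr_VX^k$ solve a system of the form \eqref{sys} on $V$. Its worst-case error is at most that of the original system. Its drift does not depend on the mode, so its space $\cV$ is the projection of the original one. The cost in \eqref{Pi} depends only on the projected trajectory. Hence $P$ is positive definite on $V$ and satisfies $\cF(P)\ge0$ for the projected system.

The last assertion of Proposition \ref{lower} now gives, for large $N$, a nonzero function $\cW$ independent of time such that $0\le\cW\le C\|x\|^2$ and $\EE\cW_t\ge e^{-C\delta t}\cW_0$ for all $t$ and all controls. Thus $\omega(N,\lambda)\ge-C\delta$ for large $N$, and $\delta$ is arbitrary.
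\end{proof}

\begin{corollary}\label{capacity}
Let $A_i=A$ and $B_i=\bar B+\phi_iG$, with $\phi$ centered and nonzero. Assume that $(A,G)$ is controllable and that $A$ has an eigenvalue with positive real part. Let $N_{\max}(\lambda)$ be the largest size of a stabilizable population. Then
\[
\lim_{\lambda\to\infty}\frac{N_{\max}(\lambda)}\lambda=\min_V\frac{\kappa\dim(G^*V)}{2\tr A_V},
\]
where $V$ ranges over the $A^*$-invariant subspaces with $\tr A_V>0$.
\end{corollary}

\begin{proof}
Denote the minimum by $1/c_*$. Controllability gives $\dim(G^*V)\ge1$ for every nonzero invariant $V$. By \eqref{cut}, $\omega_\infty(c)$ is negative for $c>c_*$ and positive for $c<c_*$. For large $\lambda$, Theorem \ref{rate}(ii) shows that $\lfloor\lambda/c\rfloor$ cells are stabilizable in the first case and are not in the second. Conclude by Lemma \ref{basic}(i).
\end{proof}

\begin{example}[The on/off gene]\label{gene}
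Let $E=\{0,1\}$, $A_i=A$, $B_0=0$ and $B_1=b\in\R^n$, with $(A,b)$ controllable. The switching rates are $k_a=\lambda q_{01}$ and $k_d=\lambda q_{10}$. Here $G=b$, and $\dim(G^*V)=1$ for every nonzero invariant $V$. If $A$ has eigenvalues with positive real part, the largest value of $\tr A_V$ is their sum. Corollary \ref{capacity} and \eqref{kappa} then give \eqref{law}. Replacing $A$ by $A+\theta I$ gives the number of cells that can be made to decay faster than $e^{-\theta t}$, provided $A+\theta I$ has such an eigenvalue.

For comparison, suppose that the switching times are known in advance, and that every cell switches during $(0,T)$. The population is then exactly controllable, almost surely on this event. Indeed, suppose that $\sum_k\gamma_t^k\,b^*e^{-A^*t}\xi^k=0$ for almost every $t\le T$. Compare the analytic expressions on the two sides of a switching time of cell $k$. This gives $b^*e^{-A^*t}\xi^k\equiv0$, and hence $\xi^k=0$. The event in question fails with probability at most $Ne^{-T\min(k_a,k_d)}$, and in that case one may use $u=0$. An anticipating controller can thus make the error vanish for populations exponentially large in $\lambda$. An adapted controller needs $N=o(\lambda)$.
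\end{example}

\begin{example}[An input matrix that does not switch]
Let $E=\{-1,1\}$, with both rates equal to $1$, and consider cells of the form
\[
\dot X_1=X_2+u,\qquad\dot X_2=\gamma X_1 .
\]
The input acts identically on all cells, and the averaged pair $(\bar A,\bar B)$ is not controllable. Saturation adds the function $i\mapsto(0,i)^*$, so $L$ is spanned by $(0,1)^*$. Since $\bar A(0,1)^*=(1,0)^*$, the condition of Criterion \ref{crit} holds. For $N\ge2$, the error therefore tends to zero if and only if $N=o(\lambda)$. Formula \eqref{cut}, with $\kappa=4$, gives $\omega_\infty(c)=-2c$.
\end{example}

\subsection{Dividing Populations}

Suppose now that all cells divide at the times $\tau,2\tau,\dots$, where $\tau>0$ is fixed. Both daughters inherit the state and the mode of their mother, and then switch independently. Let $N$ be the initial size, and normalize $\|X_t\|$ by the current size.

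\begin{corollary}
Under \eqref{regime}, Theorem \ref{main} holds for this population with $P_T$ replaced by $P(0)$, where
\[
-\dot P=\bar A^*P+P\bar A-c\,2^{-\lfloor t/\tau\rfloor}\cR(P),\qquad P(T)=I .
\]
Moreover, $P(0)\ge e^{-2c\kappa_0\tau}e^{\bar A^*T}e^{\bar AT}$ for every $T$.
\end{corollary}

\begin{proof}
The proof of Lemma \ref{goh} is unchanged. Keep the initial value of $N$ in the definition of $F$. The functions used in Propositions \ref{lower} and \ref{upper} then depend on the cells only through their empirical measure, which a division does not change. The estimates on $\cL$ apply between divisions, with $c\,2^{-\lfloor t/\tau\rfloor}$ in place of $c$. At each of the finitely many divisions only the corrector in \eqref{corr} jumps, and this changes $W_0$ by a factor $1+O(1/\lambda)$. Both bounds follow as before. The last inequality comes from \eqref{Rbound} and $\int_0^\infty2^{-\lfloor t/\tau\rfloor}dt=2\tau$.
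\end{proof}

In this limit, the control therefore improves the worst-case error of a dividing population by at most the factor $e^{2c\kappa_0\tau}$, however long the horizon.

\section{Conclusions and Perspectives}\label{s5}

We have determined the optimal mean-square error for large populations of continuous, finite-mode switch systems under a common input, when the switching rate is proportional to the size of the population. Independent switching allows identical cells to be steered individually. Its unpredictability limits their number to the order of the switching rate. An invariance condition decides whether every population of smaller order can be controlled. For modulated inputs and a mode-independent drift, the stabilization threshold is explicit.

Several questions remain open. When the condition of Criterion \ref{crit} fails, a switching rate superlinear in $N$ may still suffice, and we have not determined the relevant scales. When the drift depends on the mode, Theorem \ref{rate}(ii) gives only one inequality between the long-time and the large-population limits. Multiplicative jumps in $X$, which are allowed in \cite{GM}, are not covered here. Neither are random division times, or jump intensities that depend on the state of the cell.

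\end{document}
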